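# SQUARE-ROOT ACCELERATION OF MULTIPLICATIVE SCHWARZ METHODS BY COMPLEX ENERGY-NONINCREASING LOCAL SOLVERS FOR A FIXED NUMBER OF SUBSPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convergence theory of multiplicative Schwarz methods for Hermitian semidefinite systems admits inexact local solvers that satisfy an energy inequality with a constant $\gamma$. We ask how fast the best such solvers can be. Take $p$ subspaces that span the space modulo the nullspace, and let $\lambda$ be the smallest nonzero eigenvalue of their additive Schwarz operator. For every such decomposition and $\frac12\le\gamma\le1$, the least number of local steps that halves the energy seminorm of every error is $\lambda^{-1/2}+(2\gamma-1)\lambda^{-1}$, up to factors depending only on $p$. For $\gamma=\frac12$, where the steps are only required not to increase the energy, $C_p\lambda^{-1/2}$ steps solve a consistent system exactly, whatever its dimension. The solvers are complex matrices that may change from visit to visit. They depend on the whole coefficient matrix, but not on the right-hand side or the starting vector. The cost of constructing them is not counted.

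**Key words.** Hermitian semidefinite systems, multiplicative Schwarz methods, inexact local solvers, energy seminorm, overrelaxation, finite termination

**AMS subject classifications.** 65F10, 65N55, 15A23.

## 1. Introduction.

Let $A\in\mathbb C^{n\times n}$ be nonzero, Hermitian and positive semidefinite, let $b\in\mathrm{Range}(A)$, and suppose that

$$Ax=b \tag{1.1}$$

is to be solved by a multiplicative Schwarz method with restrictions $R_i\in\mathbb C^{n_i\times n}$, $i=1,\dots,p$. A *local step* has the form

$$x\mapsto x+R_i^H\tilde A R_i(b-Ax). \tag{1.2}$$

The matrix $\tilde A\in\mathbb C^{n_i\times n_i}$ is the local solver. The exact solver is $A_i^\dagger$, where $A_i=R_iAR_i^H$. The step multiplies the error by $I-B$, with $B=R_i^H\tilde AR_iA$.

Frommer, Nabben, and Szyld [4] base their convergence theory on the inequality

$$\Re\langle x,Bx\rangle_A\ge\gamma\,\|Bx\|_A^2\quad\text{for all }x\in\mathbb C^n, \tag{1.3}$$

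where $\langle x,y\rangle_A=\langle Ax,y\rangle$ and $\tilde A$ need not be Hermitian. Their theorem on multiplicative methods assumes $\gamma>\frac12$. The limiting value $\gamma=\frac12$ says exactly that the step never increases the energy seminorm of the error. The exact solver satisfies (1.3) with $\gamma=1$.

Inequality (1.3) was introduced to describe how much inexactness can be tolerated. We ask how much can be gained from it: *given $A$, the restrictions, and $\gamma$, how fast is the best method whose steps satisfy (1.3)?*

To make this precise, let $V=\mathbb C^n/\mathrm{Null}(A)$, on which $\langle\cdot,\cdot\rangle_A$ is an inner product. Let $V_i$ be the image of $\mathrm{Range}(R_i^H)$ in $V$, and let $P_i$ be the orthogonal projection onto $V_i$. We assume throughout that $V_1+\dots+V_p=V$, which is necessary for convergence, and we put

$$\lambda=\lambda_{\min}(P_1+\dots+P_p)\in(0,p].$$

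This is the smallest nonzero eigenvalue of $\sum_iR_i^HA_i^\dagger R_iA$.

A *sweep of length $N$* consists of $N$ local steps, each with its own index $i$ and its own solver. Its iteration matrix is $H=(I-B_N)\cdots(I-B_1)$, and $\|H\|_A$ denotes the norm of the operator induced on $V$. If $\|H\|_A<1$, repeating the sweep yields iterates that converge to a solution of (1.1) [4, Theorem 2.2]. Define

$$h_N(\gamma)=\min\{\|H\|_A:\ H\text{ comes from a sweep of length }N\text{ whose steps satisfy (1.3)}\}.$$

Since $\tilde A=0$ is allowed, $h_N(\gamma)$ is nonincreasing in $N$. We prove that, for $N\ge p$ and $\frac12\le\gamma\le1$,

$$1-h_N(\gamma)\ \asymp\ \min\Big\{1,\ \lambda N^2,\ \frac{\lambda N}{2\gamma-1}\Big\}, \tag{1.4}$$

with constants depending only on $p$. The last entry is omitted for $\gamma=\frac12$. Both bounds hold for each individual matrix and decomposition. We also prove that $h_N(\frac12)=0$ once $N\ge C_p\lambda^{-1/2}$. By comparison, exact solvers need at least $1/(4\lambda)$ steps just to halve the error.

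For two subspaces, a square-root gain is obtained by overrelaxation. This goes back to Young's theory of consistently ordered matrices [14]; see [3] for two arbitrary subspaces and [11] for two-block least squares. For general decompositions, the results in, e.g., [6], [7], [9], [13] estimate or identify the contraction factor for given local solvers. We know of no published result that attains the order $\lambda^{-1/2}$ with steps (1.2), (1.3) for arbitrary decompositions with $p\ge3$. Krylov and Chebyshev acceleration attain it, but they use further global vectors.

Section 2 contains the central result, a theorem on subspaces of a complex inner product space. In Section 3 we deduce (1.4) and finite termination, and we show that sweeps of bounded length cannot give the gain in general when $p=3$. Section 4 collects our conclusions.

## 2. An amplification theorem.

In this section all spaces are finite-dimensional complex inner product spaces. A star denotes the adjoint, $\succeq$ the order of Hermitian operators, and $P_X$ the orthogonal projection onto $X$. An operator $T$ on $V$ is *supported on* $X$ if $I-T=P_X(I-T)P_X$.

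**DEFINITION 2.1.** *Let $\mathcal X=(X_1,\dots,X_r)$ be a family of subspaces of $V$. A* move *is a unitary operator supported on some $X_a$. A subspace $Z$ has* depth at most $m$ over $\mathcal X$ *if $Z\subseteq WX_a$, where $W$ is a product of at most $m-1$ moves. We call $a$ the* starting index.

**THEOREM 2.2.** *For every $p$ there is an integer $K$ with the following property. If $1\le L\le\lambda^{-1/2}$, then there are subspaces $Z_1,\dots,Z_K$ of depth at most $KL$ over $(V_1,\dots,V_p)$ such that*

$$P_{Z_1}+\dots+P_{Z_K}\succeq\frac{L^2\lambda}{4K}\,I.$$

Thus products of $O(L)$ moves increase the smallest eigenvalue by a factor of order $L^2$. For two subspaces this is the rotation underlying amplitude amplification [2]. Somma and Boixo [12] obtain a quadratic amplification of the spectral gap of a sum of projections by passing to a larger space. Here no larger space is available, and parts of $V$ will serve as workspace for other parts.

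### 2.1. Rules for depth.

We call a linear map into $V$ *$(K,L)$-reachable over $\mathcal X$* if it is a sum of $K$ contractions whose ranges have depth at most $KL$. Enlarging the members of $\mathcal X$ does not increase any depth.

**LEMMA 2.3.**

*(i) If $Z$ has depth at most $m$ over $\mathcal X$, then every contraction supported on $Z$ is a product of at most $2m-1$ contractions, each supported on a member of $\mathcal X$. If it is unitary, the factors can be taken to be moves.*

*(ii) If all members of $\mathcal Y$ have depth at most $m$ over $\mathcal X$, and $Z$ has depth at most $m'$ over $\mathcal Y$, then $Z$ has depth at most $2mm'$ over $\mathcal X$.*

*Now let $\mathcal X^k=(X_1^k,\dots,X_r^k)$ be families with $X_a^k\subseteq X_a$, whose spans are orthogonal for different $k$.*

*(iii) If each $Z^k$ has depth at most $m$ over $\mathcal X^k$, with a common starting index, then $\sum_kZ^k$ has depth at most $rm$ over $\mathcal X$.*

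*(iv) Let $z$ be a linear map on an orthogonal sum $\bigoplus_kE_k$. If each $z|_{E_k}$ is $(K,L)$-reachable over $\mathcal X^k$, then $z$ is $(rK,L)$-reachable over $\mathcal X$.*

*Proof.* If $Z\subseteq WX_a$ and $T$ is supported on $Z$, then $W^{-1}TW$ is supported on $X_a$. This gives (i). Substituting (i) for each move of $\mathcal Y$ gives (ii).

For (iii), insert identity factors so that all the products follow the index pattern $1,\dots,r$, repeated $\lfloor m\rfloor-1$ times. A move of $\mathcal X^k$ preserves the span of $\mathcal X^k$ and fixes the other spans pointwise. The moves in a given position can therefore be combined, over all $k$, into one move of $\mathcal X$.

For (iv), fix $j\le K$ and $a\le r$. Form the direct sum of the $j$th contractions over those $k$ for which the starting index is $a$. This is a contraction, since both the domains and the ranges are orthogonal, and (iii) applies to its range. These $rK$ maps add up to $z$. ∎

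The angle $\phi\in[0,\pi/2]$ between two lines $\mathbb Cx$ and $\mathbb Cy$ is defined by $|\langle x,y\rangle|=\|x\|\|y\|\cos\phi$. The next lemma is a form of the classical argument on rotations about two axes; cf. [8].

**LEMMA 2.4.** *Let the lines $\ell_1,\ell_2$ make an angle $\phi\in(0,\pi/2)$, and put $\phi'=\min\{\phi,\pi/2-\phi\}$. A line in $\ell_1+\ell_2$ at angle $\psi$ to $\ell_1$ has depth at most $3+\psi/\phi'$ over $(\ell_1,\ell_2)$, with starting index $1$.*

*Proof.* Identify the lines in $\ell_1+\ell_2$ with the points of the Riemann sphere, so that spherical distance is twice the angle. The moves supported on $\ell_j$ act as all rotations about the axis through $\ell_j$. The axis through $\ell_2$ meets the sphere in a point $o$ at distance $\alpha=2\phi'\le\pi/2$ from $\ell_1$. Inverses of moves are moves, so it suffices to carry the given point to $\ell_1$.

Let the current distance from $\ell_1$ be $t$. If $t>2\alpha$, rotate the point about $\ell_1$ onto the meridian through $o$, and then make a half-turn about $o$. The distance becomes $t-2\alpha$.

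Suppose $t\le2\alpha$. The circle with center $o$ through $\ell_1$ contains a point at distance $t$ from $\ell_1$. One rotation reaches this point, and a second one reaches $\ell_1$.

Initially $t=2\psi$, so at most $2+\psi/\phi'$ moves are used. ∎

### 2.2. Pairs of maps.

The proof of Theorem 2.2 is an induction on the number of objects of the following kind.

**DEFINITION 2.5.** *A* pair *on a space $E$ consists of linear maps $C,S:E\to V$ with $\|S\|\le\frac12$, such that either $C=0$, or*

$$C^*S=0\quad\text{and}\quad C^*C+S^*S=I.$$

*The* subspaces of the pair *are $(C+S)E$ and $(C-S)E$.*

In both cases $C\pm S$ are contractions. The restriction of a pair to a subspace of $E$ is again a pair.

**LEMMA 2.6.** *Let $(C,S)$ be a pair on $E$, and measure depth over its two subspaces. The following hold with absolute constants.*

*(i) If $0<\sigma\le1$ and $\|Se\|\ge\sigma\|e\|$ for all $e\in E$, then $SE$ has depth $O(1/\sigma)$.*

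*(ii) If $M>0$ and $M\|S\|\le\frac12$, then there is a pair $(C',MS)$ on $E$ whose subspaces have depth $O(1+M)$.*

*Proof.* For $C=0$ both claims are trivial, with $C'=0$. Otherwise choose an orthonormal eigenbasis $(e_j)$ of $S^*S$, and write

$$Ce_j=\cos\alpha_j\,w_j,\qquad Se_j=\sin\alpha_j\,u_j,\qquad 0\le\alpha_j\le\pi/6.$$

The vectors $w_j$, together with the $u_j$ for which $\alpha_j>0$, are orthonormal.

Let $\alpha_j>0$. The lines through $(C\pm S)e_j$ make the angle $2\alpha_j$, so Lemma 2.4 applies with $\phi'\ge\alpha_j$. For $0\le\beta_j\le\pi/2$, the line through $\cos\beta_j\,w_j\pm\sin\beta_j\,u_j$ therefore has depth at most

$$3+\frac{|\beta_j-\alpha_j|}{\alpha_j}\le4+\frac{2\sin\beta_j}{\sin\alpha_j}$$

over these two lines, starting from the one with the same sign.

For (i), take $\beta_j=\pi/2$. For (ii), take $\sin\beta_j=M\sin\alpha_j$ and $C'e_j=\cos\beta_j\,w_j$; indices with $\alpha_j=0$ need no move. In both cases Lemma 2.3(iii) completes the proof. ∎

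**PROPOSITION 2.7.** *For every $q$ there is an integer $K_q$ with the following property. Let $(C_l,S_l)$, $l=1,\dots,q$, be pairs on $E$, and put $S=\sum_lS_l$. If $L\ge1$ and $\|S\|\le1/L$, then $LS$ is $(K_q,L)$-reachable over the $2q$ subspaces of these pairs.*

The difficulty is that the $S_l$ may be much larger than their sum. Such cancellation forces two of them to be far from orthogonal, and we use this to merge those two into one pair.

*Proof.* All implied constants depend only on $q$, and "reachable" means $(O(1),L)$-reachable. For a subspace $F\subseteq E$, let $\mathcal X(F)$ be the family of the $2q$ subspaces $(C_l\pm S_l)F$. Its span is $W(F)=\sum_l(C_lF+S_lF)$. If $E$ is an orthogonal sum of $O(1)$ subspaces, it suffices to treat each of them separately.

*Step 1: small maps.* Suppose that $\|S_l|_F\|\le2/L$. Lemma 2.6(ii), with $M=L/4$, gives

$$LS_l=2(C'+MS_l)-2(C'-MS_l)\quad\text{on }F.$$

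Hence $LS_l|_F$ is reachable. This settles $q=1$. From now on let $q\ge2$, and assume the proposition for $q-1$.

*Step 2: the case $\dim E=1$.* Identify each map with its value at a fixed unit vector. Call a vector $v$ *tame* if one of the following holds:

- $\|v\|\ge1/L$, and $\mathbb Cv$ has depth $O(1/\|v\|)$;
- $\|v\|<1/L$, and $Lv$ is reachable.

By Lemma 2.6(i) and Step 1, the $S_l$ form a list of tame vectors with sum $S$. We shorten this list at most $q-1$ times, allowing the constants to grow each time.

Let $x$ be a longest vector in the list, and put $\tau=\|x\|$. If $\tau\le2q/L$, then $Lv$ is reachable for every $v$ in the list, and we are done.

Otherwise $|\langle S-x,x\rangle|\ge\tau^2/2$, so some other member $y$ satisfies $|\langle x,y\rangle|\ge\tau^2/(2q)$. Then $\|y\|\ge\tau/(2q)>1/L$, so that $\mathbb Cx$ and $\mathbb Cy$ both have depth $O(1/\tau)$. Their angle $\phi$ satisfies $\cos\phi\ge1/(2q)$, and hence $\phi'\ge\sin\phi/(2q)$.

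We show that $v=x+y$ is tame. Put

$$w=\begin{cases}v/\|v\|,&\|v\|\ge1/L,\\ 2x/\tau+Lv,&\|v\|<1/L,\end{cases}\qquad t=\frac{\tau}{\max\{\|v\|,1/L\}}\ge\frac12 .$$

Then $1\le\|w\|\le3$. The component of $v$ orthogonal to $x$ has norm at most $\tau\sin\phi$. The angle $\psi$ between $\mathbb Cw$ and $\mathbb Cx$ thus satisfies $\sin\psi\le t\sin\phi$. By Lemma 2.4, $\mathbb Cw$ has depth $O(t)$ over $(\mathbb Cx,\mathbb Cy)$; for $\phi=0$ this is trivial. By Lemma 2.3(ii), it has depth $O(t/\tau)$ over $\mathcal X(E)$.

In the first case this is the required bound for $\mathbb Cv$. In the second case $Lv=w-2x/\tau$, and both $\mathbb Cw$ and $\mathbb Cx$ have depth $O(L)$. So $v$ is tame, and it replaces $x$ and $y$ in the list.

*Step 3: merging two pairs.* Return to a general $E$, and put $T=(\sum_lS_l^*S_l)^{1/2}$. Step 1 covers the spectral subspace of $T$ for the eigenvalues at most $2/L$. Restricting to its orthogonal complement, we may assume that all eigenvalues of $T$ exceed $2/L$. Then

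$$\|Se\|\le\tfrac12\|Te\|\quad\text{for all }e\in E. \tag{2.1}$$

Call subspaces $F,G\subseteq E$ *independent* if $F\perp G$ and $W(F)\perp W(G)$. In the following claim, $G$ supplies the workspace for $F$.

*Claim. Let $F\ne\{0\}$ and $G$ be independent, with $\dim G\ge q^2\dim F$. Suppose that $\|Te\|\le\tau\|e\|$ on $F$ and $\|Te\|\ge\tau\|e\|$ on $G$. Then $LS|_F$ is reachable over $\mathcal X(F+G)$.*

The hypotheses imply $2/L<\tau\le\sqrt q$. Put $c=1/(2q^2)$, and consider the Hermitian forms

$$f_{ij}(e)=-\Re\langle S_ie,S_je\rangle-c\|Te\|^2,\qquad i<j.$$

By (2.1), their sum is at least $(\frac38-\frac14)\|Te\|^2$, and so it is positive definite. If each $f_{ij}$ were nonpositive on a subspace of $G$ of codimension less than $\dim F$, these subspaces would have a nonzero vector in common, which is impossible. Hence one of the forms, say $f_{12}$, is positive definite on a subspace $G'\subseteq G$ with $\dim G'=\dim F$.

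Put $X=S_1G'$ and $Y=S_2G'$. For $e\in G'$ we have $|\langle S_1e,S_2e\rangle|\ge c\|Te\|^2$, while $\|S_1e\|$ and $\|S_2e\|$ are at most $\|Te\|$. Consequently

$$\|S_1e\|,\ \|S_2e\|\ge c\tau\|e\|\quad(e\in G'),\qquad\|P_Yv\|\ge c\|v\|\quad(v\in X). \tag{2.2}$$

In particular, $\dim X=\dim Y=\dim F$. Let $\delta=c/4$ and $M=\delta/\tau$, and define

$$a_1=MS_1|_F,\qquad a_2=MS_2|_F,\qquad a=a_1+a_2.$$

The maps $a_1,a_2$ have norm at most $\delta$. By independence, their ranges are orthogonal to $X+Y$.

Choose a linear map $x:F\to X$ with $x^*x=I-a_1^*a_1$, and put $g=P_Yx$. By (2.2),

$$g^*g\succeq c^2(1-\delta^2)I\succeq4\delta^2I\succeq a^*a.$$

Let $g=J|g|$ be the polar decomposition, with $J:F\to Y$ unitary. We can then define

$$D=(g^*g+a_1^*a_1-a^*a)^{1/2},\qquad y=-J(|g|+D),\qquad C'=x+y.$$

Both $|g|$ and $D$ are positive semidefinite contractions, and $|g|\succeq2\delta I$. Thus

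$$2\delta\|e\|\le\|ye\|\le2\|e\|\quad(e\in F), \tag{2.3}$$

and the same bounds hold for $x$. Since $C'=(I-P_Y)x-JD$, we obtain

$$C'^*C'=x^*x-g^*g+D^2=I-a^*a,\qquad C'^*a=0.$$

So $(C',a)$ is a pair on $F$.

We next bound the depth of its subspaces over $\mathcal X(F+G)$. By (2.2) and (2.3), $y=S_2\omega$ for a map $\omega:F\to G'$ of norm $O(1/\tau)$. Fix a sign. For $e\in F$,

$$(y\pm a_2)e=S_2(\omega e\pm Me).$$

The left side has norm at least $2\delta\|e\|$, while $\|\omega e\pm Me\|=O(\|e\|/\tau)$. Apply Lemma 2.6(i) to the second pair, restricted to $\{\omega e\pm Me:e\in F\}$. It shows that $Y^\pm=(y\pm a_2)F$ has depth $O(1/\tau)$. The same argument with the first pair shows that $(x\pm a_1)F$ has depth $O(1/\tau)$.

The isometries $J_1=x\pm a_1$ and $J_2=C'\pm a$ differ by a map into $Y^\pm$. Their components orthogonal to $Y^\pm$ agree, so $\|P_{Y^\pm}J_1e\|=\|P_{Y^\pm}J_2e\|$ for all $e\in F$. Hence there is a unitary $U$ supported on $Y^\pm$ with $UJ_1=J_2$. By Lemma 2.3(ii), $(C'\pm a)F$ has depth $O(1/\tau)$.

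For $l\ge3$, Lemma 2.6(ii) gives pairs $(C_l',MS_l|_F)$ whose subspaces have depth $O(1+M)=O(1/\tau)$. Together with $(C',a)$, these are $q-1$ pairs on $F$ whose second components add up to $MS|_F$. Apply the induction hypothesis to them, with $L'=L/M\ge1$. It writes $L'MS|_F=LS|_F$ as a sum of $O(1)$ contractions whose ranges have depth $O(L')$ over the new subspaces. By Lemma 2.3(ii), their depth over $\mathcal X(F+G)$ is $O(L'/\tau)=O(L)$. This proves the claim.

*Step 4: decomposition of $E$.* We use a block tridiagonal form with geometrically growing blocks, a familiar device in operator theory; see, e.g., [10]. For $F\subseteq E$, let

$$\mathcal N(F)=F+\sum_{Q,Q'}Q^*Q'F,$$

where $Q,Q'$ run through the $2q$ maps $C_l,S_l$. Every subspace orthogonal to $\mathcal N(F)$ is independent of $F$. With $d=8q^2+2$, we have $\dim\mathcal N(F)\le\frac d2\dim F$.

Order an orthonormal eigenbasis of $T$ by decreasing eigenvalues. Let $\mathcal T_k$ be the span of its first $\min\{d^k,\dim E\}$ vectors. For $k\ge0$ define

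$$F_{-1}=\{0\},\qquad F_k=\mathcal T_k+\mathcal N(F_{k-1}),\qquad E_k=F_k\cap F_{k-1}^\perp .$$

By induction, $\dim F_k\le2d^k$. The space $E$ is the orthogonal sum of the $E_k$. Since $\mathcal N(E_j)\subseteq F_{j+1}$, the spaces $E_j$ and $E_k$ are independent whenever $|j-k|\ge2$.

The space $F_2$ is an orthogonal sum of at most $2d^2$ lines, and is covered by Step 2. Now let $k\ge3$ and $E_k\ne\{0\}$, so that $d^{k-1}<\dim E$. Put

$$G_k=\mathcal T_{k-2}\cap F_{k-3}^\perp\subseteq E_{k-2}.$$

Then $G_k$ is independent of $E_k$, and

$$\dim G_k\ge d^{k-2}-2d^{k-3}\ge q^2d^{k-3}.$$

Let $\tau_k$ be the smallest eigenvalue of $T$ on $\mathcal T_{k-2}$. We have $\|Te\|\ge\tau_k\|e\|$ on $G_k$. Since $E_k\perp\mathcal T_{k-2}$, we also have $\|Te\|\le\tau_k\|e\|$ on $E_k$.

Split $E_k$ orthogonally into subspaces $E_{k,j}$, $j=1,\dots,2d^3$, of dimension at most $d^{k-3}$, some of which may be zero. By the claim, $LS|_{E_{k,j}}$ is reachable over $\mathcal X(E_{k,j}+G_k)$.

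Finally, fix $j$ and a residue of $k$ modulo $4$. The corresponding spaces $E_{k,j}+G_k\subseteq E_k+E_{k-2}$ are mutually independent. By Lemma 2.3(iv), $LS$ is reachable on the sum of these $E_{k,j}$, with a constant that does not depend on their number. There are only $8d^3$ such sums, and together with $F_2$ they decompose $E$ orthogonally. ∎

*Proof of Theorem 2.2.* Let $P=\sum_iP_i$. On $E=V$ take

$$C_i=0,\qquad S_i=\tfrac12\lambda^{1/2}P_iP^{-1}.$$

Since $\sum_iS_i^*S_i=\frac\lambda4P^{-1}\preceq\frac14I$, these are pairs. Their subspaces are the $V_i$, and $S=\frac12\lambda^{1/2}I$.

With $K=K_p$, Proposition 2.7 gives $LS=z_1+\dots+z_K$, where $z_j$ is a contraction whose range $Z_j$ has depth at most $KL$. Taking adjoints, we find for $v\in V$ that

$$\tfrac12L\lambda^{1/2}\|v\|\le\sum_j\|z_j^*v\|\le\sum_j\|P_{Z_j}v\|.$$

The Cauchy–Schwarz inequality completes the proof. ∎

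## 3. Applications of the amplification theorem.

We first check that the operators of Section 2 are realized by local solvers. From now on, matrices such as $B$ and $H$ are identified with the operators they induce on $V$.

**LEMMA 3.1.** *Let $\gamma>0$. The operators $B=R_i^H\tilde AR_iA$ that satisfy (1.3) are exactly those for which $I-2\gamma B$ is a contraction supported on $V_i$. The exact solver gives $B=P_i$.*

*Proof.* Let $Q:\mathbb C^{n_i}\to V$ be induced by $R_i^H$. Its range is $V_i$, its adjoint is induced by $R_iA$, and $Q^*Q=A_i$. Thus $B=Q\tilde AQ^*$, which equals $P_i$ for $\tilde A=A_i^\dagger$. Every such operator satisfies $B=P_iBP_i$. Conversely, any $B$ with this property is obtained from $\tilde A=Q^\dagger B(Q^\dagger)^*$. Expanding $\|(I-2\gamma B)v\|^2\le\|v\|^2$ gives (1.3). ∎

In particular, the admissible operators form a compact set, so the minimum defining $h_N(\gamma)$ exists. Combining Lemmas 2.3(i) and 3.1, we also see that if $Z$ has depth at most $m$ over $(V_1,\dots,V_p)$, then $I-P_Z$ is realized by at most $2m-1$ local steps with $\gamma=\frac12$.

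### 3.1. The best contraction factor.

We need a standard estimate for products of projections. Sharper versions can be found in [6].

**LEMMA 3.2.** *If $\sum_{j=1}^mP_{Z_j}\succeq\nu I$, then $\|(I-P_{Z_m})\cdots(I-P_{Z_1})\|\le1-\nu/(2m^2)$.*

*Proof.* Let $v_0$ be a unit vector, and put $v_j=(I-P_{Z_j})v_{j-1}$. Since $P_{Z_j}v_j=0$,

$$\|P_{Z_j}v_0\|^2\le\|v_0-v_j\|^2\le m\sum_{k=1}^m\|v_{k-1}-v_k\|^2=m(1-\|v_m\|^2).$$

Summing over $j$ gives $\|v_m\|^2\le1-\nu/m^2$. ∎

**THEOREM 3.3.** *Let $A\neq0$ be Hermitian and positive semidefinite, and assume that $V_1+\dots+V_p=V$. Let $\frac12\le\gamma\le1$, and put $\sigma=2\gamma-1$, with $1/0=\infty$.*

*(i) For all $N\ge1$,*

$$1-h_N(\gamma)\le2\lambda\min\{N^2,\ N/\sigma\}.$$

*(ii) There is $c_p>0$, depending only on $p$, such that for all $N\ge p$,*

$$h_N(\gamma)\le\exp\big(-c_p\min\{\lambda^{1/2}N,\ \lambda N^2,\ \lambda N/\sigma\}\big).$$

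*Consequently (1.4) holds. Moreover, the least $N$ with $h_N(\gamma)\le\frac12$ equals $\lambda^{-1/2}+\sigma\lambda^{-1}$, up to factors depending only on $p$.*

*Proof.* Let $\xi$ be a unit eigenvector of $\sum_iP_i$ for $\lambda$, so that $\|P_i\xi\|\le\lambda^{1/2}$ for all $i$. Given an admissible sweep, put

$$\xi_0=\xi,\qquad u_k=B_k\xi_{k-1},\qquad \xi_k=\xi_{k-1}-u_k.$$

Each $I-B_k$ is a contraction supported on some $V_i$. Hence $\|B_k\|\le2$ and $\|B_k\xi\|\le2\lambda^{1/2}$. From

$$\xi_k-\xi=(I-B_k)(\xi_{k-1}-\xi)-B_k\xi$$

we get $\|\xi_k-\xi\|\le2k\lambda^{1/2}$. Therefore $\|u_k\|\le2(2k-1)\lambda^{1/2}$, and

$$\sum_{k=1}^N\|u_k\|\le2\lambda^{1/2}N^2. \tag{3.1}$$

Let $\varepsilon=1-\|\xi_N\|$, which is at least $1-\|H\|_A$. As each $u_k$ lies in some $V_i$,

$$\varepsilon\le|\langle\xi-\xi_N,\xi\rangle|\le\lambda^{1/2}\sum_k\|u_k\|. \tag{3.2}$$

This yields $\varepsilon\le2\lambda N^2$. Furthermore, (1.3) gives $\sigma\sum_k\|u_k\|^2\le1-\|\xi_N\|^2\le2\varepsilon$. By (3.2) and the Cauchy–Schwarz inequality, $\sigma\varepsilon^2\le2\lambda N\varepsilon$. This proves (i).

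For (ii), let $K$ be as in Theorem 2.2, and put

$$\ell=\min\{\lambda^{-1/2},N,1/\sigma\},\qquad L=\ell/(2K^2).$$

We must show that $h_N(\gamma)\le\exp(-c_p\lambda N\ell)$.

If $L<1$, use $\lfloor N/p\rfloor$ cycles of exact solves. By Lemma 3.2, $h_N(\gamma)\le\exp(-\lambda N/(4p^3))$. This suffices because $\ell<2K^2$.

If $L\ge1$, take the subspaces of Theorem 2.2, and let $H_0=(I-P_{Z_K})\cdots(I-P_{Z_1})$. By Lemma 3.2,

$$1-\|H_0\|\ge\frac{L^2\lambda}{8K^3}.$$

By Lemma 2.3(i), $H_0$ is a product of $m\le2K^2L=\ell$ contractions $T_k$, each supported on some $V_i$. Put $\beta=1/(1+\sigma)$, and replace each $T_k$ by $\beta T_k+(1-\beta)I$. By Lemma 3.1, the new factors are local steps satisfying (1.3).

Expanding their product $H_1$ gives a convex combination of contractions in which $H_0$ has weight $\beta^m\ge e^{-\sigma m}\ge e^{-1}$. Hence

$$1-\|H_1\|\ge e^{-1}(1-\|H_0\|)\ge c\lambda\ell^2,$$

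with $c>0$ depending only on $p$. Repeating this sweep $\lfloor N/\ell\rfloor\ge N/(2\ell)$ times proves (ii).

Relation (1.4) follows from (i), (ii), and $\lambda^{1/2}N\ge\min\{1,\lambda N^2\}$. By (i), halving requires $N\ge\frac12\lambda^{-1/2}$ and $N\ge\sigma/(4\lambda)$. By (ii), halving is achieved once $N\ge C(\lambda^{-1/2}+\sigma\lambda^{-1})$ with $C=C(p)$ large enough. Since $\lambda\le p$, a large $C$ also ensures $N\ge p$. ∎

Part (i) is the elementary half of the theorem. The telescoping behind (3.1) is the hybrid argument known from quantum search [1].

For fixed $p$, the theorem shows that the order $\lambda^{-1/2}$ is attainable precisely when $2\gamma-1=O(\lambda^{1/2})$. This agrees with Young's optimal relaxation parameter, since the solver $\omega A_i^\dagger$ has $2\gamma-1=2/\omega-1$. For any fixed $\gamma>\frac12$, inexact solvers can reduce the number of steps needed for halving by only a bounded factor.

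### 3.2. Finite termination.

For $\gamma=\frac12$ the error can be removed altogether. The next lemma turns a well-conditioned family of subspaces into an orthogonal one.

**LEMMA 3.4.** *Let $Z_1,\dots,Z_m\subseteq W\subseteq V$ satisfy $\sum_jP_{Z_j}\succeq\nu I$ on $W$, where $\nu>0$. Then $W$ is an orthogonal sum of $m$ subspaces whose depths over $(Z_1,\dots,Z_m)$ are bounded in terms of $m$ and $\nu$ alone.*

*Proof.* We use induction on $m$. For $m=1$ we have $Z_1=W$. For $m\ge2$, let $W'=W\cap Z_1^\perp$, and fix $j\ge2$. Choose an orthonormal eigenbasis $(z_k)$ of $P_{Z_j}P_{Z_1}|_{Z_j}$, and write

$$z_k=\cos\phi_k\,w_k+\sin\phi_k\,u_k,\qquad w_k\in Z_1,\quad u_k\in W',\quad0\le\phi_k\le\pi/2.$$

Those $w_k$ and $u_k$ that occur with a nonzero coefficient are orthonormal. Let $Z_j'$ be the span of the $u_k$ with $\sin^2\phi_k\ge\nu/(2m)$.

For such an index $k$, either $u_k=z_k$, or Lemma 2.4 applies with $\psi=\pi/2-\phi_k$. In the latter case $\mathbb Cu_k$ has depth at most $4+\pi/(2\phi_k)$ over $(\mathbb Cz_k,\mathbb Cw_k)$, starting from $\mathbb Cz_k$. By Lemma 2.3(iii), the depth of $Z_j'$ is bounded in terms of $m$ and $\nu$.

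For $v\in W'$ we have

$$\|P_{Z_j}v\|^2=\sum_k\sin^2\phi_k\,|\langle v,u_k\rangle|^2\le\|P_{Z_j'}v\|^2+\frac{\nu}{2m}\|v\|^2.$$

Thus $\sum_{j\ge2}P_{Z_j'}\succeq\frac\nu2I$ on $W'$. Apply the induction hypothesis to $W'$, use Lemma 2.3(ii), and adjoin $Z_1$. ∎

**THEOREM 3.5.** *Let $A\ne0$ be Hermitian and positive semidefinite, and assume that $V_1+\dots+V_p=V$. There is a sweep of length at most $C_p\lambda^{-1/2}$, with $C_p$ depending only on $p$, such that*

*(i) none of its steps increases the energy seminorm of any error;*

*(ii) for every $b\in\mathrm{Range}(A)$ and every starting vector, it ends at a solution of (1.1).*

*Every sweep with these two properties has length at least $(2\lambda)^{-1/2}$.*

*Proof.* If $\lambda\le1$, apply Theorem 2.2 with $L=\lambda^{-1/2}$, and then Lemma 3.4 with $W=V$, $m=K$ and $\nu=1/(4K)$. If $1<\lambda\le p$, apply Lemma 3.4 directly to $V_1,\dots,V_p$, with $\nu=1$.

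In both cases, by Lemma 2.3(ii), $V$ is an orthogonal sum of $O(1)$ subspaces $Y_j$ of depth $O(\lambda^{-1/2})$ over $(V_1,\dots,V_p)$. The constants depend only on $p$. The product of the operators $I-P_{Y_j}$ is zero, and it is realized by $O(\lambda^{-1/2})$ local steps with $\gamma=\frac12$. The final error therefore lies in $\mathrm{Null}(A)$.

The lower bound follows from Theorem 3.3(i). ∎

Finite termination is also known for Schwarz methods with optimal transmission conditions. Gander and Kwok [5] obtain convergence in two iterations for an arbitrary decomposition, using global communication between the subdomains. In (1.2), each step reads only its own local residual.

**REMARK 3.6.** In [4, Corollary 3.19] the local solvers satisfy the strict inequality $\|I-\tilde AA_i\|_{A_i}<1$. This quantity is the norm of $(I-B)|_{V_i}$. Multiply each factor in Theorem 3.5 by the corresponding $I-\eta P_i$, where $0<\eta<1$. The new solvers satisfy the strict inequality, and a telescoping sum gives $\|H\|_A\le N\eta$. Within this class, then, any prescribed accuracy is attainable in $C_p\lambda^{-1/2}$ steps.

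For two subspaces, optimal overrelaxation is a sweep of length $2$ whose spectral radius on $V$ is $1-\Theta(\lambda^{1/2})$ as $\lambda\to0$ [3]. For three subspaces, long sweeps cannot in general be avoided, even if one measures the spectral radius.

**EXAMPLE 3.7.** *Let $0<\lambda<1$, let $A=(1-\lambda)\mathbf 1\mathbf 1^T+\lambda I\in\mathbb C^{3\times3}$, where $\mathbf 1=(1,1,1)^T$, and let $R_1,R_2,R_3$ be the rows of the identity. Every sweep of length $N$ whose steps satisfy (1.3) with $\gamma=\frac12$ has*

$$\rho(H)\ge1-8\lambda N^2.$$

*Proof.* Here $\sum_iP_i=A$, and its smallest eigenvalue $\lambda$ has a two-dimensional eigenspace $E$. The requirement $(I-H)\xi\in E$ is one linear condition, so some unit vector $\xi\in E$ satisfies it. Use the notation of (3.1). For every unit vector $\zeta\in E$ we have $|\langle u_k,\zeta\rangle|\le\lambda^{1/2}\|u_k\|$. Hence

$$\|(I-H)\xi\|_A\le2\lambda N^2.$$

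We may assume that $\rho=\rho(H)<1$. Since $H$ is a contraction on $V$, the operator $G=(I-H)^{-1}$ satisfies $G+G^*\succeq0$. In an orthonormal Schur basis of $V$, it is triangular, with diagonal entries of modulus at most $1/(1-\rho)$. The $2\times2$ principal minors of $G+G^*$ bound its three remaining entries by $2/(1-\rho)$. Thus $\|G\|_A\le\sqrt{15}/(1-\rho)$, and $1=\|G(I-H)\xi\|_A\le8\lambda N^2/(1-\rho)$. ∎

## 4. Conclusions.

For a fixed number of subspaces and $\frac12\le\gamma\le1$, the two numbers $\lambda$ and $\gamma$ determine, up to constant factors, how many local steps the best multiplicative Schwarz method needs to halve the error. At $\gamma=\frac12$, the square-root gain of overrelaxation extends to every decomposition, and the method can be made to terminate after a number of steps of the same order.

These are statements about the number of local steps. The solvers constructed here are in general dense and non-Hermitian, they may be complex even for real $A$, and they use global spectral information. We have not determined the best dependence of the constants on $p$, nor whether real or Hermitian local solvers always suffice.

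## REFERENCES

[1] Charles H. Bennett, Ethan Bernstein, Gilles Brassard, and Umesh Vazirani. Strengths and weaknesses of quantum computing. *SIAM Journal on Computing*, 26:1510–1523, 1997.

[2] Gilles Brassard, Peter Høyer, Michele Mosca, and Alain Tapp. Quantum amplitude amplification and estimation. *Contemporary Mathematics*, 305:53–74, 2002.

[3] Mattias Fält and Pontus Giselsson. Optimal convergence rates for generalized alternating projections. arXiv:1703.10547, 2017.

[4] Andreas Frommer, Reinhard Nabben, and Daniel B. Szyld. Convergence of stationary iterative methods for Hermitian semidefinite linear systems and applications to Schwarz methods. *SIAM Journal on Matrix Analysis and Applications*, 30:925–938, 2008.

[5] Martin J. Gander and Felix Kwok. Optimal interface conditions for an arbitrary decomposition into subdomains. In *Domain Decomposition Methods in Science and Engineering XIX*. Springer, Berlin, 2011.

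[6] Michael Griebel and Peter Oswald. On the abstract theory of additive and multiplicative Schwarz algorithms. *Numerische Mathematik*, 70:163–180, 1995.

[7] Young-Ju Lee, Jinbiao Wu, Jinchao Xu, and Ludmil Zikatanov. A sharp convergence estimate for the method of subspace corrections for singular systems of equations. *Mathematics of Computation*, 77:831–850, 2008.

[8] Franklin Lowenthal. Uniform finite generation of the rotation group. *Rocky Mountain Journal of Mathematics*, 1:575–586, 1971.

[9] Jongho Park and Jinchao Xu. Auxiliary space theory for the analysis of iterative methods for semidefinite linear systems. arXiv:2509.07179, 2025.

[10] Sasmita Patnaik, Srdjan Petrovic, and Gary Weiss. Universal block tridiagonalization in B(H) and beyond. In *The Mathematical Legacy of Victor Lomonosov*. De Gruyter, Berlin, 2020.

[11] Liangzu Peng and Wotao Yin. Block acceleration without momentum: On optimal stepsizes of block gradient descent for least-squares. arXiv:2405.16020, 2024.

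[12] Rolando D. Somma and Sergio Boixo. Spectral gap amplification. *SIAM Journal on Computing*, 42:593–610, 2013.

[13] Jinchao Xu and Ludmil Zikatanov. The method of alternating projections and the method of subspace corrections in Hilbert space. *Journal of the American Mathematical Society*, 15:573–597, 2002.

[14] David M. Young. Iterative methods for solving partial difference equations of elliptic type. *Transactions of the American Mathematical Society*, 76:92–111, 1954.
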